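\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}

\title[Frozen CMS models and Bessel functions at all temperatures]{Frozen Calogero-Moser-Sutherland models and multivariate Bessel functions at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The transition densities of rational Calogero-Moser-Sutherland particle models are given by multivariate Bessel functions. For every finite reflection group $W$, all positive multiplicities, and all real arguments, we show that the Bessel function is the exponential of an action of the frozen model, up to a factor between $1/|W|$ and $1$. The action has a closed form in terms of the Perron-Frobenius vector of an explicit matrix, and we find the optimal constants. For large multiplicities we extend Debye's asymptotic formula to all Dunkl kernels, with a relative error which is uniform in all real arguments. This leads to two-sided bounds for the transition densities which are uniform in space, time, and temperature, and to an electrostatic characterization of all solutions of the frozen ODEs. For Heckman-Opdam functions we prove locally uniform asymptotics for all real spectral parameters, and two-sided bounds for spectral parameters in the $\rho$-shifted Weyl chamber.
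\end{abstract}


\maketitle

\section{Introduction}

Let $R\subset\R^N$ be a reduced, not necessarily crystallographic root system with reflections $\sigma_\alpha$, reflection group $W$, positive roots $R_+$, and closed Weyl chamber $C$. Fix a $W$-invariant multiplicity $k:R\to]0,\infty[$. At the inverse temperature $\beta>0$, the associated Calogero-Moser-Sutherland particle model is the renormalized Bessel process on $C$ with
\begin{equation}\label{SDE}
d\tilde X_t=\frac1{\sqrt\beta}\,dB_t+b(\tilde X_t)\,dt,\qquad b(x):=\sum_{\alpha\in R_+}k_\alpha\frac{\alpha}{\ip\alpha x}.
\end{equation}
The root systems $A_{N-1}$ and $B_N$ lead to Dyson Brownian motions and $\beta$-Laguerre processes. For $\beta=\infty$ one is left with the frozen ordinary differential equation (ODE)
\begin{equation}\label{ODE}
x'(t)=b(x(t)).
\end{equation}

Voit \cite{V} shows for these two root systems, and for some related models, that the frozen ODE is equivalent to an inverse heat equation for a polynomial whose zeros are the particles. By \cite{KVW}, this polynomial is also the expected characteristic polynomial at every temperature, after a shift of one parameter in the case $B_N$. The frozen model thus contains exact information on $N$ expectations for all $\beta$. We here ask to what extent it determines the whole distribution.

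The density of $\tilde X_t$ is an elementary function times $J_{\beta k}(x,\beta y/t)$, where
$$J_k(x,y):=\frac1{|W|}\sum_{g\in W}E_k(gx,y)$$
is the multivariate Bessel function and $E_k$ the Dunkl kernel; see \cite{R1,RV}. One therefore has to understand these functions when the multiplicity and the argument are of the same order. For $N=1$ this is the content of Debye's formula (see Ch.~10 of \cite{Ol}) and of the inequalities of Amos \cite{Am}. In higher rank, limits for arguments of order $\sqrt\beta$ were found in \cite{AKM1,AKM2,AM}, and freezing limits for the type $B_N$ and for the one-dimensional Dunkl kernel were recently obtained by Richter and Voit \cite{RiV}. Freezing limit theorems for the classical processes can also be derived from \eqref{SDE} without Bessel functions; see \cite{AV,VW1}. For fixed $k$ there are sharp estimates for $J_k$ of type $A$ \cite{GS} and for dihedral Dunkl kernels \cite{AT}, as well as bounds for general $R$ \cite{DH,L}; their constants depend on $k$. Finally, for classical root systems and $N\to\infty$, the leading order of $\ln J_k$ was determined in \cite{GZ,HM}.

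Our purpose is to describe $J_k$ for all root systems by a single frozen object. For $x,y\in\R^N$ consider the symmetric matrix $M=M(x,y)$ on $\R^W$ with
\begin{equation}\label{def-M}
(Mf)_g:=\ip{gx}{y}f_g+\sum_{\alpha\in R_+}k_\alpha\,(f_{\sigma_\alpha g}-f_g)\qquad(g\in W).
\end{equation}
Let $m(x,y)$ be its largest eigenvalue and $\psi(x,y)$ the associated positive unit eigenvector. We call
\begin{equation}\label{def-S}
S(x,y)=S_k(x,y):=\int_0^1 m(sx,y)\,\frac{ds}s
\end{equation}
the frozen action. It solves a Hamilton-Jacobi equation associated with \eqref{ODE}, and we shall evaluate the integral in terms of algebraic functions and their logarithms (Theorem \ref{closed-form}).

There are two main results. The first one (Theorem \ref{debye}) is the formula
\begin{equation}\label{intro-debye}
E_{\beta k}(gx,\beta y)=\sqrt{|W|}\;\psi_g(x,y)\,e^{\beta S(x,y)}\,\bigl(1+O(1/\beta)\bigr)\qquad(\beta\to\infty).
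\end{equation}
The error is uniform on all of $\R^N\times\R^N$, so that $x$ and $y$ may approach the walls and infinity in any way. The second one (Theorem \ref{all-temp}) involves no limit. For all $k>0$ and $x,y\in\R^N$,
\begin{equation}\label{intro-bounds}
\delta_k\,e^{S_k(x,y)}\le J_k(x,y)\le e^{S_k(x,y)}
\end{equation}
with an explicit constant $\delta_k\ge1/|W|$, and both bounds are optimal for each $k$. As $S_{\beta k}(x,\beta y)=\beta S_k(x,y)$, the same action serves for all temperatures. For the transition densities $p_t^\beta$ of \eqref{SDE} we obtain
\begin{equation}\label{intro-density}
1\le\frac{p_t^\beta(x,y)}{(\beta/2\pi t)^{N/2}\,e^{-\beta I_t(x,y)}}\le|W|\qquad\text{for all }\beta,t>0,
\end{equation}
where $I_t\ge0$ is explicit, does not depend on $\beta$, and vanishes precisely when \eqref{ODE} leads from $x$ to $y$ in time $t$.

We also treat the hypergeometric functions of Heckman and Opdam with positive multiplicities, which belong to models like the noncompact Jacobi case in \cite{V}. Here we prove \eqref{intro-debye} only locally uniformly. We prove \eqref{intro-bounds} for spectral parameters in $\rho+C$, which includes all Heckman-Opdam polynomials; without a restriction of this kind the upper bound is false. All arguments in this paper are real, so the compact Jacobi and torus models of \cite{V} are not covered.

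Some ingredients of the proofs are known. The matrix $M$ is the radial part of the Knizhnik-Zamolodchikov system for $E_k$; see \cite{C,O2}, and \cite{RJ,L} for its use with fixed $k$. Quasiclassical solutions of such systems and their relation to Gaudin and classical Calogero-Moser models appear in \cite{ReV,MTV,BR}, and the shape of \eqref{intro-debye} is that of an adiabatic theorem \cite{K}. The new points are the uniformity in \eqref{intro-debye}, the closed form of $S$, and the bounds at all temperatures. The uniformity rests on the fact that $g\mapsto\ip{gx}y$ has only one peak on $W$, and the lower bound in \eqref{intro-bounds} on the convexity of $S$ in $x$.

Section 2 contains the proof of \eqref{intro-debye} and the evaluation of $S$. In Section 3 we prove \eqref{intro-bounds} and apply it to \eqref{SDE} and \eqref{ODE}. Section 4 deals with the Heckman-Opdam case.

Throughout, $\|.\|$ is the euclidean norm, $C^\circ$ the interior of $C$, $\one\in\R^W$ the vector with all entries $1$, and $\gamma:=\sum_{\alpha\in R_+}k_\alpha$.

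\section{The low temperature case}

In this section we prove \eqref{intro-debye}. We first collect some known facts; see \cite{O2,R1,RV}. The positivity in (1) and part (3) are consequences of the positive Laplace representation of $E_k$ in \cite{R2}.

\begin{lemma}\label{known}
\begin{enumerate}
\item[\rm(1)] $E_k$ is analytic and positive on $\R^N\times\R^N$ with $E_k(0,y)=1$ and $E_k(gx,gy)=E_k(x,y)$. For $\xi\in\R^N$, the function $E:=E_k(.,y)$ satisfies
\begin{equation}\label{dunkl-eq}
\partial_\xi E(x)+\sum_{\alpha\in R_+}k_\alpha\ip\alpha\xi\frac{E(x)-E(\sigma_\alpha x)}{\ip\alpha x}=\ip\xi yE(x).
\end{equation}
\item[\rm(2)] $L_kJ_k(.,y)=\|y\|^2J_k(.,y)$ for $L_k:=\Delta+2\ip b\nabla$.
\item[\rm(3)] $\ln J_k(.,y)$ is convex.
\end{enumerate}
\end{lemma}

We also need the functions and constants
$$w_k(x):=\prod_{\alpha\in R_+}|\ip\alpha x|^{2k_\alpha},\qquad \Phi_k(x):=\ln w_k(x)-\frac{\|x\|^2}2,\qquad Z_k:=\int_Ce^{\Phi_k(x)}dx.$$
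The function $\Phi_k$ is strictly concave on $C^\circ$ and has a unique maximum point $\ba$ there. It satisfies $\ba=2b(\ba)$. Hence $\|\ba\|^2=2\gamma$, and $\sqrt t\,\ba$ solves \eqref{ODE}. For $A_{N-1}$ and $B_N$, these are the special solutions in \cite{V} which are built from the zeros of Hermite and Laguerre polynomials.

The matrix $M$ is irreducible with nonnegative off-diagonal entries. By the Perron-Frobenius theorem, $m$ is a simple eigenvalue, and $m,\psi$ are analytic in $(x,y,k)$. As $m(0,y)=0$, the same holds for $S$. Since $k$ is $W$-invariant,
\begin{equation}\label{covariance}
\psi_g(hx,y)=\psi_{gh}(x,y),\qquad\psi_g(x,hy)=\psi_{h^{-1}g}(x,y)\qquad(g,h\in W),
\end{equation}
and $m$ and $S$ are $W$-invariant in each variable. Moreover, for $\beta>0$,
\begin{equation}\label{scaling}
S_{\beta k}(\beta x,y)=S_{\beta k}(x,\beta y)=\beta S_k(x,y),\qquad\ip x{\nabla_xS}=m.
\end{equation}
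If we use \eqref{dunkl-eq} at the point $e^\tau gx$ with $\xi=e^\tau gx$, we see that
\begin{equation}\label{ray}
u_g(\tau):=E_{\beta k}(e^\tau gx,\beta y)\quad\text{satisfies}\quad u'=\beta M(e^\tau x,y)\,u,\quad u(-\infty)=\one.
\end{equation}

We study such systems in a generality which also covers Section 4. Let $\hat M(s)$, $s\in[0,1]$, be a smooth family of irreducible matrices on $\R^W$ with nonnegative off-diagonal entries and $\hat M(0)\one=0$. For $\tau\le0$ put $M(\tau):=\hat M(e^\tau)$. Let $m(\tau)$ be the Perron-Frobenius eigenvalue, and let $\psi(\tau),\ell(\tau)$ be the positive right and left eigenvectors which are normalized by
\begin{equation}\label{normalization}
\psi(-\infty)=|W|^{-1/2}\one,\qquad\ip\ell\psi=1,\qquad\ip\ell{\psi'}=0.
\end{equation}
For symmetric matrices, $\ell=\psi$ is the unit eigenvector. For each $\tau$,
$$Q_{gh}:=M_{gh}\psi_h/\psi_g\quad(g\ne h),\qquad Q_{gg}:=M_{gg}-m$$
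is the generator of an irreducible Markov chain on $W$. Let $T_g(\tau)$ be the mean time which this chain needs from $g$ to the identity, i.e., $T_\id=0$ and $(QT)_g=-1$ for $g\ne\id$.

\begin{lemma}\label{adiabatic}
Assume that $K>0$ is an upper bound for all the numbers
\begin{equation}\label{five}
|\psi_g'(\tau)|/\psi_g(\tau),\quad|Q_{\id,\id}(\tau)|,\quad T_g(\tau),\quad|T_g'(\tau)|,\quad\int_{-\infty}^0\sum_{h\in W}|\ell_h'|\psi_h\,d\tau.
\end{equation}
Then there are $\beta_0,K_0$, depending only on $K$, such that for $\beta\ge\beta_0$ each solution of $u'=\beta Mu$ with $u(-\infty)=\one$ is positive and satisfies
$$\Bigl|\ln\frac{u_g(0)}{\sqrt{|W|}\,\psi_g(0)}-\beta\int_{-\infty}^0m(\tau)\,d\tau\Bigr|\le\frac{K_0}\beta\qquad(g\in W).$$
\end{lemma}

\begin{proof}
Put $\varphi_g:=\psi_g'/\psi_g$ and
$$f_g(\tau):=\frac{u_g(\tau)}{\sqrt{|W|}\,\psi_g(\tau)}\exp\Bigl(-\beta\int_{-\infty}^\tau m\Bigr).$$
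Then $f(-\infty)=\one$ and $f_g'=\beta(Qf)_g-\varphi_gf_g$. Fix $\tau$, and let $(Y_r)_{r\ge0}$ be the Markov chain with the generator $\beta Q(\tau-r)$ at time $r$. By the Feynman-Kac formula,
\begin{equation}\label{FK}
f_g(\tau)=\mathbb E_g\Bigl(\exp\Bigl(-\int_0^s\varphi_{Y_r}(\tau-r)\,dr\Bigr)f_{Y_s}(\tau-s)\Bigr)\qquad(s\ge0).
\end{equation}
For large $s$ this shows that $f$ is positive.

Now let $\beta\ge2K$ and $s:=4K/\beta$. Up to the first hitting time $\zeta$ of $\id$, the process $T_{Y_r}(\tau-r)+(\beta-K)r$ is a supermartingale. Hence $\mathbb E_g(\zeta)\le2K/\beta$ and $\mathbb P_g(\zeta\le s)\ge1/2$. As the chain leaves $\id$ at a rate of at most $\beta K$,
$$\mathbb P_g(Y_s=\id)\ge\varepsilon:=e^{-4K^2}/2\qquad(g\in W).$$
Therefore, by \eqref{FK}, the quotient $\Theta:=\max_gf_g/\min_gf_g$ satisfies
$$\Theta(\tau)\le e^{2Ks}\,\frac{\varepsilon f_\id+(1-\varepsilon)\max f}{\varepsilon f_\id+(1-\varepsilon)\min f}(\tau-s)\le e^{8K^2/\beta}\bigl(\varepsilon+(1-\varepsilon)\Theta(\tau-s)\bigr).$$
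The supremum $\Theta^*$ of $\Theta$ is finite, because $\Theta(-\infty)=1$. Taking suprema, we get $\Theta^*\le1+K_1/\beta$ for $\beta\ge\beta_0$, where $\beta_0$ and $K_1$ depend only on $K$.

Finally, consider the convex combination $\bar f:=\sum_g\ell_g\psi_gf_g$. Since $\ell$ is a left eigenvector and $\ip{\ell'}\psi=0$,
$$\bar f'=\sum_g\ell_g'\psi_gf_g=\sum_g\ell_g'\psi_g(f_g-\bar f).$$
As $|f_g-\bar f|\le(\Theta^*-1)\bar f$, we obtain $|\ln\bar f(0)|\le KK_1/\beta$. This and $|\ln(f_g/\bar f)|\le\ln\Theta^*$ prove the lemma.
\end{proof}

For arbitrary diagonal entries in \eqref{def-M} the numbers \eqref{five} are not bounded, since the chain can be trapped near a second peak. The geometry of the reflection group excludes this.

\begin{proposition}\label{uniform}
For $x,y\in C$ and $\hat M(s):=M(sx,y)$, the numbers \eqref{five} are bounded by a constant which depends only on $R$ and on positive lower and upper bounds for $k$.
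\end{proposition}

\begin{proof}
In this proof, $c_1,c_2,\ldots$ are positive constants of this kind. As $e^\tau x\in C$, it suffices to bound the first four numbers at $\tau=0$. Put
$$U_g:=\ip xy-\ip{gx}y,\qquad d_g:=m-M_{gg}=|Q_{gg}|.$$
For $g\ne\id$ there is a simple root $\alpha$ with $g^{-1}\alpha\in-R_+$. Then $\sigma_\alpha g$ is shorter than $g$, and
$$U_{\sigma_\alpha g}=U_g+2\ip\alpha{gx}\ip\alpha y/\|\alpha\|^2\le U_g.$$
Thus each $g$ is joined to $\id$ by a path of at most $|R_+|$ simple reflections along which $U$ does not increase. In particular, $U\ge0$. As the second part of \eqref{def-M} is negative semidefinite, we have $M_{\id,\id}\le m=\ip\psi{M\psi}\le\sum_g\psi_g^2\ip{gx}y$, and hence
\begin{equation}\label{basic}
\ip xy-\gamma\le m\le\ip xy,\qquad U_g\le d_g\le U_g+\gamma,\qquad\bar U:=\sum_g\psi_g^2U_g\le\gamma.
\end{equation}

Let $W_0:=\{g:U_g\le2\gamma\}$. The eigenvalue equation reads
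\begin{equation}\label{eigen}
d_g\psi_g=\sum_{\alpha\in R_+}k_\alpha\psi_{\sigma_\alpha g}.
\end{equation}
It shows that $\psi_{\sigma_\alpha g}\le3\gamma\psi_g/k_\alpha$ for $g\in W_0$. It also shows that $d_g\le\gamma$ at a maximum point $g$ of $\psi$, so that this point lies in $W_0$. The paths above which start in $W_0$ remain in $W_0$, and $\max\psi\ge|W|^{-1/2}$. We conclude that $\psi\ge c_1$ on $W_0$.

Now let $f\in\R^W$ with $f_\id=0$. By \eqref{eigen},
$$\mathcal E(f):=\ip f{(m-M)f}=\frac12\sum_{g\in W}\sum_{\alpha\in R_+}k_\alpha\psi_g\psi_{\sigma_\alpha g}\Bigl(\frac{f_g}{\psi_g}-\frac{f_{\sigma_\alpha g}}{\psi_{\sigma_\alpha g}}\Bigr)^2.$$
Summation along the paths in $W_0$ gives $\mathcal E(f)\ge c_2\sum_{g\in W_0}f_g^2$. On the other hand, by \eqref{basic},
$$\mathcal E(f)\ge\sum_g(d_g-\gamma)f_g^2\ge\frac13\sum_{g\notin W_0}(\gamma+U_g)f_g^2-\gamma\sum_{g\in W_0}f_g^2.$$
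Both estimates together yield $\mathcal E(f)\ge c_3\sum_g(\gamma+U_g)f_g^2$.

Let $G$ be the inverse of the restriction of $-Q$ to $W\setminus\{\id\}$. It has the same diagonal as the inverse of the restriction of $m-M$, whence $G_{hh}\le1/(c_3(\gamma+U_h))$. Moreover, $G_{gh}$ is the mean time which the chain with start in $g$ spends in $h$ before it hits $\id$. Thus $0\le G_{gh}\le G_{hh}$. It follows that for all $f\in\R^W$,
\begin{equation}\label{green}
\max_g|f_g-f_\id|\le\frac{|W|}{c_3}\,\max_{g\ne\id}\frac{|(Qf)_g|}{\gamma+U_g}.
\end{equation}

We now bound the numbers \eqref{five}. We have $|Q_{\id,\id}|\le\gamma$ by \eqref{basic}, and $T\le c_4$ by \eqref{green}. Differentiation of $(M-m)\psi=0$ with respect to $\tau$ shows that $\varphi_g:=\psi_g'/\psi_g$ satisfies $(Q\varphi)_g=U_g-\bar U$. As $\sum_g\psi_g^2\varphi_g=0$, \eqref{green} gives $|\varphi_g|\le c_5$. Next, for $g\ne\id$,
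$$|(QT')_g|=|(Q'T)_g|=\Bigl|\sum_{h\ne g}Q_{gh}(\varphi_h-\varphi_g)(T_h-T_g)\Bigr|\le2c_4c_5d_g,$$
so that $|T_g'|\le c_6$ by \eqref{green}.

Finally, the integral in \eqref{five} is half the sum of the total variations of the functions $s\mapsto\psi_g(sx,y)^2\in[0,1]$ on $[0,1]$. The set of all $(s,x,y,k)$ with $\partial_s\psi_g(sx,y)>0$ is semialgebraic. The number of intervals in its fibers over $(x,y,k)$ is therefore bounded in terms of $R$, and so are the total variations.
\end{proof}

Lemma \ref{adiabatic}, Proposition \ref{uniform}, and \eqref{ray} prove the following theorem for $x,y\in C$. The general case follows from \eqref{covariance}.

\begin{theorem}\label{debye}
There are constants $\beta_0,K_0$, depending only on $R$ and on positive lower and upper bounds for $k$, such that for all $\beta\ge\beta_0$, $x,y\in\R^N$, and $g\in W$,
$$e^{-K_0/\beta}\le\frac{E_{\beta k}(gx,\beta y)}{\sqrt{|W|}\,\psi_g(x,y)\,e^{\beta S(x,y)}}\le e^{K_0/\beta}.$$
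The same bounds hold for $J_{\beta k}(x,\beta y)/\bigl(A(x,y)e^{\beta S(x,y)}\bigr)$ with the amplitude
$$A:=|W|^{-1/2}\sum_{g\in W}\psi_g\in[|W|^{-1/2},1].$$
\end{theorem}

\begin{corollary}\label{HJ}
For each $y$, the function $S(.,y)$ is convex, and on $C^\circ$,
\begin{equation}\label{HJ-eq}
\|\nabla_xS\|^2+2\ip{b(x)}{\nabla_xS}=\|y\|^2.
\end{equation}
\end{corollary}

\begin{proof}
The convex functions $h_\beta:=\beta^{-1}\ln J_{\beta k}(.,\beta y)$ tend uniformly to the smooth function $S(.,y)$. Hence $S(.,y)$ is convex, and the gradients converge locally uniformly. By Lemma \ref{known}(2),
$$\beta^{-1}\Delta h_\beta+\|\nabla h_\beta\|^2+2\ip b{\nabla h_\beta}=\|y\|^2,$$
and the first term tends to $0$ in the sense of distributions.
\end{proof}

We next evaluate the integral \eqref{def-S}. For a $W$-orbit $O\subset R$ let $1_O$ be its indicator function, $k_O$ the value of $k$ on $O$, and $\pi_O(x):=\prod_{\alpha\in O\cap R_+}\ip\alpha x$. Then $\pi_O(gx)=\epsilon_O(g)\pi_O(x)$ with a character $\epsilon_O:W\to\{\pm1\}$. We use the following form of the shift principle (cf.~\cite{O2}), and include the short argument.

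\begin{lemma}\label{shift}
For all $x,y\in\R^N$,
$$\frac1{|W|}\sum_{g\in W}\epsilon_O(g)E_k(gx,y)=\frac{Z_k}{Z_{k+1_O}}\,\pi_O(x)\pi_O(y)\,J_{k+1_O}(x,y).$$
\end{lemma}

\begin{proof}
Let $\Delta_k$ be the Dunkl Laplacian. Each polynomial which transforms by $\epsilon_O$ is divisible by $\pi_O$. Hence $\Delta_k\pi_O=0$, and the product rule gives $\Delta_k(\pi_Of)=\pi_O\Delta_{k+1_O}f$ for $W$-invariant polynomials $f$. By \cite{R1}, all polynomials $p$ satisfy
$$e^{\Delta_k/2}p(x)=\frac1{|W|Z_k}\int_{\R^N}p(y)E_k(x,y)e^{-(\|x\|^2+\|y\|^2)/2}w_k(y)\,dy.$$
We insert this on both sides of $e^{\Delta_k/2}(\pi_Of)=\pi_Oe^{\Delta_{k+1_O}/2}f$. The claim follows, since a $W$-invariant continuous function with Gaussian decay is determined by its integrals against the $W$-invariant polynomials.
\end{proof}

\begin{theorem}\label{closed-form}
For $x,y\in C^\circ$,
$$S(x,y)=m(x,y)+\sum_Ok_O\ln\Biggl(\frac{\pi_O(\ba)^2}{\pi_O(x)\pi_O(y)}\cdot\frac{\sum_g\epsilon_O(g)\psi_g(x,y)}{\sum_g\psi_g(x,y)}\Biggr),$$
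where $O$ runs through the $W$-orbits in $R$.
\end{theorem}

\begin{proof}
We use Lemma \ref{shift} with $(\beta k,\beta y)$ in place of $(k,y)$ and let $\beta\to\infty$. If $n$ is the degree of $\pi_O$, then $\beta^{-n}Z_{\beta k+1_O}/Z_{\beta k}$ is the mean of $\pi_O^2$ for the probability density proportional to $e^{\beta\Phi_k}$ on $C$. It thus tends to $\pi_O(\ba)^2$. Moreover, Theorem \ref{debye} for the multiplicity $k+1_O/\beta$ gives
$$J_{\beta k+1_O}(x,\beta y)\,e^{-\beta S_k(x,y)}\longrightarrow A(x,y)\exp(\partial S/\partial k_O).$$
Applying Theorem \ref{debye} also to the left hand side in Lemma \ref{shift}, we arrive at
$$\sum_g\epsilon_O(g)\psi_g=\frac{\pi_O(x)\pi_O(y)}{\pi_O(\ba)^2}\,\exp(\partial S/\partial k_O)\sum_g\psi_g.$$
By \eqref{scaling} and Euler's identity, $S=m+\sum_Ok_O\,\partial S/\partial k_O$. This is the claim.
\end{proof}

\begin{remark}\label{rank-one}
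For $N=1$ and $r:=\sqrt{k^2+x^2y^2}$ we obtain
$$m=r-k,\qquad S=r-k-k\ln\frac{r+k}{2k},\qquad A=\sqrt{\frac{r+k}{2r}}.$$
The statement on $J_{\beta k}$ in Theorem \ref{debye} is then Debye's formula for the modified Bessel function of index $\beta k-1/2$.
\end{remark}

\section{The case of arbitrary temperatures}

In this section we compare $J_k$ with $e^{S_k}$ for all $k>0$. The constant in the lower bound will be
\begin{equation}\label{def-delta}
\delta_k:=\frac{Z_k}{(2\pi)^{N/2}e^{\Phi_k(\ba)}}.
\end{equation}
It does not depend on the lengths of the roots. In order to compute it, we put $\Gamma^*(u):=\Gamma(u)(e/u)^u$ for $u>0$. As $\ln u-1/u<\Gamma'(u)/\Gamma(u)<\ln u$, the function $\Gamma^*(u)$ is decreasing, and $u\Gamma^*(u)$ is increasing.

\begin{lemma}\label{delta}
We have $\delta_k\ge1/|W|$. If $k$ is constant and $n_1,\ldots,n_N$ are the degrees of $W$, then $\delta_k=\prod_j\Gamma^*(n_jk)/\Gamma^*(k)$.
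\end{lemma}

\begin{proof}
Both assertions are compatible with orthogonal sums, so let $R$ be irreducible. The Macdonald-Mehta integral has the form
$$\frac{|W|Z_k}{(2\pi)^{N/2}}=e^{l(k)}\prod_j\frac{\Gamma(1+p_j)}{\Gamma(1+q_j)}$$
with linear functions $l$ and $p_j\ge q_j>0$ of $k$. For constant $k$, the pairs $(p_j,q_j)$ are $(n_jk,k)$; see \cite{O2,E}. For crystallographic $R$ they are $(q_\alpha+k_\alpha,q_\alpha)$ with $\alpha\in R_+$ and $q_\alpha=\sum_{\alpha'\in R_+}k_{\alpha'}\ip{\alpha'}\alpha/\|\alpha\|^2$; see \cite{O1}. In the remaining case $I_2(2n)$, polar coordinates give the pairs $(2k_1,k_1)$, $(2k_2,k_2)$, and $(n(k_1+k_2),k_1+k_2)$.

Since $\max\Phi_{\beta k}=\beta\Phi_k(\ba)+\beta\gamma\ln\beta$, there are real constants $c,c'$ with
$$|W|\,\delta_{\beta k}=e^{c\beta+c'\beta\ln\beta}\prod_j\frac{p_j\Gamma^*(\beta p_j)}{q_j\Gamma^*(\beta q_j)}\qquad(\beta>0).$$
For $\beta\to\infty$, the product has a positive limit by Stirling's formula. By Laplace's method, so has $\delta_{\beta k}=(\beta/2\pi)^{N/2}\int_Ce^{\beta(\Phi_k(x)-\Phi_k(\ba))}dx$. Thus $c=c'=0$. All factors of the product are at least $1$, and $\prod_jn_j=|W|$. This proves both claims.
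\end{proof}

We write $x\rightsquigarrow\infty$ if $x\in C$ and $\ip\alpha x\to\infty$ for all $\alpha\in R_+$. By a theorem of R\"osler and de Jeu \cite{RJ}, for $x,y\in C^\circ$,
\begin{equation}\label{RJ}
\lim_{s\to\infty}\sqrt{w_k(sx)w_k(y)}\;e^{-s\ip xy}E_k(sx,y)=\frac{|W|Z_k}{(2\pi)^{N/2}}.
\end{equation}

\begin{lemma}\label{infinity}
Let $y\in C^\circ$. Then $\liminf_{x\rightsquigarrow\infty}E_k(x,y)e^{-S(x,y)}\ge|W|\delta_k$. Along each ray $\{sx_0:s>0\}$ with $x_0\in C^\circ$, the limit exists and equals $|W|\delta_k$.
\end{lemma}

\begin{proof}
We use the notation from the proof of Proposition \ref{uniform}. For $g\ne\id$ there is a simple root $\alpha$ with $U_g\ge U_{\sigma_\alpha}$, so $U_g\to\infty$ for $x\rightsquigarrow\infty$. By \eqref{basic}, $\psi_g\to0$ for these $g$, and $\psi_\id\to1$. By \eqref{eigen}, $d_\id\to0$, i.e., $m-\ip xy\to-\gamma$. Theorem \ref{closed-form} now yields
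$$\lim_{x\rightsquigarrow\infty}\sqrt{w_k(x)w_k(y)}\;e^{S(x,y)-\ip xy}=e^{-\gamma}w_k(\ba)=e^{\Phi_k(\ba)}.$$
With \eqref{RJ} this gives the second claim. By \eqref{dunkl-eq}, the function $H(x):=\sqrt{w_k(x)}\,e^{-\ip xy}E_k(x,y)$ satisfies
$$\partial_\xi\ln H(x)=\sum_{\alpha\in R_+}k_\alpha\frac{\ip\alpha\xi}{\ip\alpha x}\frac{E_k(\sigma_\alpha x,y)}{E_k(x,y)}\ge0\qquad(x\in C^\circ,\ \xi\in C).$$
Hence $\liminf_{x\rightsquigarrow\infty}H(x)\ge H(sx_0)$ for each $s>0$, which gives the first claim.
\end{proof}

The following maximum principle needs no asymptotics along the walls. We state it in a form which also applies in Section 4. Let
$$L:=\Delta+\sum_{\alpha\in R_+}k_\alpha\chi(\ip\alpha x)\,\partial_\alpha\quad\text{with}\quad\chi(u)=2/u\quad\text{or}\quad\chi(u)=\coth(u/2).$$
For smooth $W$-invariant functions $f$, $Lf$ extends continuously to $\R^N$.

\begin{lemma}\label{max-principle}
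Let $\rho\in\R^N$. For each $\lambda\in C$ let $F_\lambda>0$ be a smooth $W$-invariant function with $LF_\lambda=(\|\lambda\|^2-\|\rho\|^2)F_\lambda$ and
\begin{equation}\label{rough}
\inf\bigl\{\|x\|^\gamma e^{-\ip{\lambda-\rho}x}F_\lambda(x):\ x\in C,\ \|x\|\ge1\bigr\}>0.
\end{equation}
Fix $\lambda\in C^\circ$, and let $v>0$ be smooth and $W$-invariant with $Lv\ge(\|\lambda\|^2-\|\rho\|^2)v$ and $v(x)\le e^{\ip{\lambda-\rho}x}$ on $C$. Then
$$\sup_{\R^N}v/F_\lambda\le\limsup_{x\rightsquigarrow\infty}v(x)/F_\lambda(x).$$
\end{lemma}

\begin{proof}
As $\lambda\notin\partial C$, there are $0\le r<r'<\|\lambda\|$ with $\ip\lambda x\le r\|x\|$ on $\partial C$. Choose finitely many $\lambda_j\in C$ with $\|\lambda_j\|<\|\lambda\|$ and $\max_j\ip{\lambda_j}x\ge r'\|x\|$ on $C$. For $\varepsilon>0$ put $\Psi:=F_\lambda+\varepsilon\sum_jF_{\lambda_j}$. Then $L\Psi<(\|\lambda\|^2-\|\rho\|^2)\Psi$.

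If $x\in C$ tends to infinity at a bounded distance from $\partial C$, then $v(x)/\Psi(x)\to0$ by \eqref{rough}. Suppose that $\theta:=\sup v/\Psi$ exceeds the limes superior in the lemma. Then $\theta$ is attained at some point $x_0$, and $h:=v-\theta\Psi$ has the maximum $0$ at $x_0$. Hence $\nabla h(x_0)=0$, and the Hessian of $h$ at $x_0$ is negative semidefinite. If $\ip\alpha{x_0}=0$, the value of $\chi(\ip\alpha x)\partial_\alpha h$ at $x_0$ is $2\partial_\alpha^2h(x_0)/\|\alpha\|^2\le0$. Thus $Lh(x_0)\le0$. This contradicts $Lh>(\|\lambda\|^2-\|\rho\|^2)h$. The lemma follows for $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{all-temp}
For all multiplicities $k>0$ and all $x,y\in\R^N$,
$$\frac1{|W|}\le\delta_k\le J_k(x,y)\,e^{-S_k(x,y)}\le1.$$
For each $k$, the infimum of $J_ke^{-S_k}$ is $\delta_k$, and the maximum is $1$.
\end{theorem}

\begin{proof}
Consider \eqref{ray} for $\beta=1$. As $M$ is symmetric, $(\|u\|^2)'\le2m\|u\|^2$. Hence
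\begin{equation}\label{l2}
\sum_{g\in W}E_k(gx,y)^2\le|W|\,e^{2S(x,y)}.
\end{equation}
The Cauchy-Schwarz inequality gives the upper bound, with equality for $x=0$.

For the lower bound we may assume that $y\in C^\circ$, by invariance and continuity. We apply Lemma \ref{max-principle} with $L=L_k$, $\rho=0$, $F_\lambda=J_k(.,\lambda)$, and $v=e^{S(.,y)}$. The system \eqref{ray} implies $(\ln u_\id)'\ge M_{\id,\id}=e^\tau\ip x\lambda-\gamma$. Integration along rays, starting at the unit sphere, proves \eqref{rough}. Moreover, $v(x)\le e^{\ip xy}$ on $C$ by \eqref{basic}, and Corollary \ref{HJ} shows that
$$L_kv=(\|y\|^2+\Delta_xS)\,v\ge\|y\|^2v.$$
As $J_k\ge E_k/|W|$, Lemmas \ref{max-principle} and \ref{infinity} yield $v/J_k(.,y)\le1/\delta_k$.

To see that $\delta_k$ is optimal, let $x,y\in C^\circ$ and $f_g(\tau):=u_g(\tau)e^{-S(e^\tau x,y)}$ for $\tau\in\R$. These functions are bounded by \eqref{l2}, and $f_g'=-d_gf_g+\sum_\alpha k_\alpha f_{\sigma_\alpha g}$. For $g\ne\id$ and $\tau\to\infty$ we have $d_g\to\infty$ and thus $f_g\to0$. So $J_ke^{-S}\to\delta_k$ along the ray by Lemma \ref{infinity}.
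\end{proof}

By \eqref{scaling}, any two temperatures can now be compared directly.

\begin{corollary}\label{two-temp}
For all $k>0$, $\beta>0$, and $x,y\in\R^N$,
$$|W|^{-1}J_k(x,y)^\beta\le J_{\beta k}(x,\beta y)\le|W|^\beta J_k(x,y)^\beta.$$
\end{corollary}

\begin{remark}
\begin{enumerate}
\item[\rm(1)] For $N=1$, Theorem \ref{all-temp} is the integrated form of one of the bounds for ratios of modified Bessel functions in \cite{Am}.
\item[\rm(2)] For $R=A_{N-1}$, $J_1$ is the Harish-Chandra-Itzykson-Zuber integral, which is an explicit determinant. By Corollary \ref{two-temp}, it determines $\beta^{-1}\ln J_\beta(x,\beta y)$ up to an error of at most $\max(1,1/\beta)\ln N!$, without any condition on $x,y$. In the scaling of \cite{GZ,HM}, this quantity has the order $N^2$.
\end{enumerate}
\end{remark}

We now turn to the processes \eqref{SDE}. By \cite{RV}, their transition densities on $C$ are
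$$p_t^\beta(x,y)=\frac{(\beta/t)^{\beta\gamma+N/2}}{Z_{\beta k}}\,e^{-\beta(\|x\|^2+\|y\|^2)/2t}\,J_{\beta k}(x,\beta y/t)\,w_k(y)^\beta.$$
For $x\in\R^N$, $y\in C^\circ$, and $t>0$ we define
\begin{equation}\label{def-I}
I_t(x,y):=\frac{\|x\|^2}{2t}-S(x,y/t)+\Phi_k(\ba)-\Phi_k(y/\sqrt t).
\end{equation}

\begin{theorem}\label{density}
For all $\beta,t>0$, $x\in C$, and $y\in C^\circ$,
$$1\le\frac{p_t^\beta(x,y)}{(\beta/2\pi t)^{N/2}\,e^{-\beta I_t(x,y)}}\le\frac1{\delta_{\beta k}}\le|W|.$$
For $\beta\to\infty$, the quotient equals $\sum_g\psi_g(x,y/t)\cdot(1+O(1/\beta))$ uniformly in $t,x,y$.
\end{theorem}

\begin{proof}
As $Z_{\beta k}=(2\pi)^{N/2}\delta_{\beta k}\beta^{\beta\gamma}e^{\beta\Phi_k(\ba)}$, the quotient is equal to
$$J_{\beta k}(x,\beta y/t)\,e^{-\beta S(x,y/t)}/\delta_{\beta k}.$$
The bounds thus follow from Theorem \ref{all-temp} and \eqref{scaling}. The proof of Lemma \ref{infinity} shows that $\inf A=|W|^{-1/2}$. Taking infima in Theorem \ref{debye}, we get $\delta_{\beta k}=|W|^{-1/2}(1+O(1/\beta))$. This and Theorem \ref{debye} give the last statement.
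\end{proof}

The ODE \eqref{ODE} is the gradient flow of the convex function $-\frac12\ln w_k$ on $C^\circ$. For each $x\in C$ it therefore has a unique continuous solution with $x(0)=x$ and $x(t)\in C^\circ$ for $t>0$; see Ch.~III of \cite{B}, and \cite{VW2} for the classical root systems.

\begin{theorem}\label{ode-thm}
Let $x(t)$ be the solution of \eqref{ODE} with start in $x\in C$. Then for $t>0$ and $y\in C^\circ$,
$$I_t(x,x(t))=0\qquad\text{and}\qquad I_t(x,y)\ge\frac{\|y-x(t)\|^2}{2t}.$$
In particular, $x(t)$ is the unique maximum point in $C^\circ$ of
\begin{equation}\label{stieltjes}
y\longmapsto\ln w_k(y)-\frac{\|y\|^2}{2t}+S(x,y/t).
\end{equation}
\end{theorem}

\begin{proof}
The function $I_t(x,.)$ is continuous, tends to $\infty$ at $\partial C$, and grows quadratically. Hence $\beta^{-1}\ln\int_Ce^{-\beta I_t(x,y)}dy\to-\min_yI_t(x,y)$ for $\beta\to\infty$. As $p_t^\beta(x,.)$ has mass $1$, Theorem \ref{density} shows that this minimum is $0$. By $W$-invariance, $I_t(x,y)\ge0$ for all $x\in\R^N$.

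As $S$ is convex in $x$, the Hessian of $I_t(.,y)$ is at most $1/t$. Therefore
\begin{equation}\label{gradient}
0\le I_t(x-t\nabla_xI_t,\,y)\le I_t-\frac t2\|\nabla_xI_t\|^2.
\end{equation}
Let $p$ be the gradient of $S(.,y/t)$ at $x\in C^\circ$. As $S(x,y/t)=S(x/t,y)$,
$$\nabla_xI_t=\frac xt-p,\qquad\partial_tI_t=-\frac{\|x\|^2+\|y\|^2}{2t^2}+\frac{\ip xp+\gamma}t.$$
Hence, by \eqref{HJ-eq} and $\ip{b(x)}x=\gamma$,
$$\ip{b(x)}{\nabla_xI_t}-\partial_tI_t=\frac12\|\nabla_xI_t\|^2.$$
This and \eqref{gradient} show that $j(s):=(t-s)I_{t-s}(x(s),y)$ satisfies
$$j'(s)=-I_{t-s}+\frac{t-s}2\|\nabla_xI_{t-s}\|^2\le0\qquad(0<s<t).$$
Moreover, $S(x,y)\le\ip xy$ on $C\times C$ implies $\liminf_{s\to t}j(s)\ge\|y-x(t)\|^2/2$. This proves the inequality. The minimum $0$ can thus only be attained at $x(t)$.
\end{proof}

For $x=0$ and the types $A_{N-1}$ and $B_N$, \eqref{stieltjes} is the characterization of the Hermite and Laguerre zeros due to Stieltjes. For arbitrary $x$, it characterizes the zeros of the polynomial solutions of the corresponding inverse heat equations in \cite{V}. We also obtain a freezing central limit theorem for all root systems and all starting points, including those on the boundary.

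\begin{corollary}\label{clt}
For $\tilde X_0=x\in C$, $t>0$, and $\beta\to\infty$, the law of $\sqrt\beta\,(\tilde X_t-x(t))$ tends in total variation to the centered normal law whose inverse covariance matrix is the Hessian $H$ of $I_t(x,.)$ at $x(t)$.
\end{corollary}

\begin{proof}
By Theorems \ref{density} and \ref{ode-thm}, $H\ge1/t$, and the densities converge pointwise to a multiple of $e^{-\ip z{Hz}/2}$. They are dominated by $|W|(2\pi t)^{-N/2}e^{-\|z\|^2/2t}$.
\end{proof}

\section{The Heckman-Opdam case}

In this section, $R$ is a crystallographic root system which spans $\R^N$ and may be non-reduced, and $k>0$. Put $\alpha^\vee:=2\alpha/\|\alpha\|^2$, $\rho:=\frac12\sum_{\alpha\in R_+}k_\alpha\alpha$, and $k_\alpha:=0$ for $\alpha\notin R$. We recall some facts from \cite{HeS,O3,Sch}. For $\lambda\in\R^N$, the Opdam-Cherednik kernel $G=G_k(.,\lambda)$ is the analytic and positive solution of
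\begin{equation}\label{cherednik}
\partial_\xi G(x)+\sum_{\alpha\in R_+}k_\alpha\ip\alpha\xi\frac{G(x)-G(\sigma_\alpha x)}{1-e^{-\ip\alpha x}}=\ip\xi{\lambda+\rho}G(x),\qquad G(0)=1.
\end{equation}
The hypergeometric function $F_k(x,\lambda):=|W|^{-1}\sum_gG_k(gx,\lambda)$ is an eigenfunction of the operator $L$ from Lemma \ref{max-principle} with $\chi(u)=\coth(u/2)$, with the eigenvalue $\|\lambda\|^2-\|\rho\|^2$. With $\lambda_\alpha:=\ip\lambda{\alpha^\vee}+k_{\alpha/2}/2$, the $c$-function is
\begin{equation}\label{c-function}
c_k(\lambda)=\prod_{\alpha\in R_+}\frac{\Gamma(\lambda_\alpha)\,\Gamma(\rho_\alpha+k_\alpha)}{\Gamma(\lambda_\alpha+k_\alpha)\,\Gamma(\rho_\alpha)}.
\end{equation}

\begin{lemma}\label{known-HO}
\begin{enumerate}
\item[\rm(1)] If $\lambda\in C^\circ$ and $\ip\lambda{\alpha^\vee}\notin\mathbb Z$ for all $\alpha\in R$, then $e^{-\ip{\lambda-\rho}x}F_k(x,\lambda)\to c_k(\lambda)$ for $x\rightsquigarrow\infty$.
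\item[\rm(2)] If $\mu$ is a dominant weight, then $F_k(x,\mu+\rho)=c_k(\mu+\rho)\sum_\nu a_\nu e^{\ip\nu x}$. The sum is finite, each $\mu-\nu$ is a sum of positive roots, $a_\mu=1$, and $a_\nu\ge0$.
\item[\rm(3)] $\prod_{\alpha\in R_+}(\rho_\alpha+k_\alpha)/\rho_\alpha=|W|$.
\end{enumerate}
\end{lemma}

These facts can be found in Part I of \cite{HeS}. Part (1) is the leading term of the Harish-Chandra expansion. The sum in (2) is the Heckman-Opdam polynomial, whose coefficients are nonnegative by the Freudenthal-type recursion. Part (3) is the limit of (2) at $x=0$ for regular $\mu$ when $k$ is scaled to $0$.

With $\eta(u):=u/(1-e^{-u})>0$, the analogue of \eqref{def-M} is
$$(\tilde M(x,\lambda)f)_g:=\ip{gx}{\lambda+\rho}f_g+\sum_{\alpha\in R_+}k_\alpha\,\eta(\ip\alpha{gx})\,(f_{\sigma_\alpha g}-f_g).$$
Let $\tilde m(x,\lambda)$ be its Perron-Frobenius eigenvalue and
$$\tilde S(x,\lambda)=\tilde S_k(x,\lambda):=\int_0^1\tilde m(sx,\lambda)\,\frac{ds}s.$$
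Again $\tilde S_{\beta k}(x,\beta\lambda)=\beta\tilde S_k(x,\lambda)$. Let $\tilde\psi(x,\lambda)$ be the positive eigenvector of $\tilde M(x,\lambda)$ which results from the normalization \eqref{normalization} for $\hat M(s)=\tilde M(sx,\lambda)$.

\begin{theorem}\label{debye-HO}
For $\beta\to\infty$, locally uniformly in $(x,\lambda)\in\R^N\times\R^N$,
$$G_{\beta k}(gx,\beta\lambda)=\sqrt{|W|}\;\tilde\psi_g(x,\lambda)\,e^{\beta\tilde S(x,\lambda)}\,\bigl(1+O(1/\beta)\bigr)\qquad(g\in W).$$
\end{theorem}

\begin{proof}
By \eqref{cherednik}, the functions $u_g(\tau):=G_{\beta k}(e^\tau gx,\beta\lambda)$ satisfy
\begin{equation}\label{ray-HO}
u'=\beta\tilde M(e^\tau x,\lambda)\,u,\qquad u(-\infty)=\one.
\end{equation}
The quantities $\psi,\ell,Q,T$ of Lemma \ref{adiabatic} are smooth in $(s,x,\lambda)$ for $s=e^\tau\in[0,1]$, and $\psi$ is positive. So the numbers \eqref{five} are locally bounded, and the lemma applies.
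\end{proof}

The proof of the upper bound in Theorem \ref{all-temp} used the symmetry of $M$, which fails for $\tilde M$. For $\lambda\in\rho+C^\circ$ it can be restored by the long intertwiner of the graded Hecke algebra (cf.~\cite{C,O3}). We give a direct construction.

\begin{lemma}\label{symmetrizer}
For $\lambda\in\rho+C^\circ$ there is a symmetric, positive definite matrix $P$ with the eigenvector $\one$ such that $P\tilde M(x,\lambda)=\tilde M(x,\lambda)^TP$ for all $x\in\R^N$.
\end{lemma}

\begin{proof}
Let $\sigma_\alpha$ act on $\R^W$ by $(\sigma_\alpha f)_g=f_{\sigma_\alpha g}$, and let $V_\mu$ be the multiplication by $\ip{gx}\mu$. Then $\sigma_\alpha V_\mu=V_{\sigma_\alpha\mu}\sigma_\alpha$. The function $\eta_0(u):=\eta(u)-u/2$ is even. For any positive system $R'\subset R$ put
$$\tilde M[R']:=V_\lambda+\frac12\sum_{\alpha\in R'}k_\alpha V_\alpha\sigma_\alpha+D,\qquad(Df)_g:=\sum_{\alpha\in R_+}k_\alpha\eta_0(\ip\alpha x)(f_{g\sigma_\alpha}-f_g).$$
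The matrix $D$ is symmetric and commutes with all $\sigma_\alpha$. We have $\tilde M=\tilde M[R_+]$ and $\tilde M^T=\tilde M[-R_+]$.

Let $\alpha$ be a simple root of $R'$, $l_\alpha:=\ip\lambda{\alpha^\vee}$, and $\kappa_\alpha:=k_\alpha+2k_{2\alpha}$. As $\sigma_\alpha$ permutes $R'\setminus\R\alpha$, there is a matrix $M_0$ which commutes with $\sigma_\alpha$ such that
$$\tilde M[R']=M_0+\tfrac12V_\alpha(l_\alpha+\kappa_\alpha\sigma_\alpha),\qquad\tilde M[\sigma_\alpha R']=M_0+\tfrac12V_\alpha(l_\alpha-\kappa_\alpha\sigma_\alpha).$$
Since $\sigma_\alpha V_\alpha=-V_\alpha\sigma_\alpha$, it follows that
$$(l_\alpha+\kappa_\alpha\sigma_\alpha)\,\tilde M[R']=\tilde M[\sigma_\alpha R']\,(l_\alpha+\kappa_\alpha\sigma_\alpha).$$
We pass from $R_+$ to $-R_+$ by a minimal sequence of such steps. This gives $P\tilde M=\tilde M^TP$, where $P$ is the product of the matrices $1+(\kappa_\alpha/l_\alpha)\sigma_\alpha$ over the indivisible $\alpha\in R_+$ in a suitable order. The matrix $P$ does not depend on $x$ and has the eigenvector $\one$.

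For simple roots, $\ip\rho{\alpha^\vee}=\kappa_\alpha$. For any indivisible $\alpha\in R_+$, the coroot $\alpha^\vee$ is a sum of coroots of simple roots, at least one of which is conjugate to $\alpha$. Hence $l_\alpha>\ip\rho{\alpha^\vee}\ge\kappa_\alpha$, and $P$ is invertible.

We next show that $P$ is symmetric. By transposition, $P^T\tilde M=\tilde M^TP^T$. Thus $B:=P^{-1}P^T$ commutes with $\tilde M$. It also commutes with all right translations on $W$. By adding a combination of these to $\tilde M$, we see that $B$ commutes with the map
$$f\longmapsto\Bigl(\ip{gx}\lambda f_g+\sum_{\alpha\in R_+:\ g\alpha\in R_+}k_\alpha\ip\alpha x\,f_{g\sigma_\alpha}\Bigr)_{g\in W}.$$
This map is triangular, since $g\sigma_\alpha$ is longer than $g$ in the sum. For $x\in C^\circ$ its eigenvalue $\ip x\lambda$ is simple, and the eigenvector is the indicator function of $\id$. This function is therefore an eigenvector of $B$, and so are its right translates, with the same eigenvalue. As $B\one=\one$, $B$ is the identity.

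Finally, replace $\lambda$ by $s\lambda$ with $s\ge1$. Then $P$ remains symmetric and invertible, and it tends to the identity for $s\to\infty$. Hence $P$ is positive definite.
\end{proof}

Let $\delta_k(\lambda)$ be the product \eqref{c-function} with $\Gamma^*$ in place of $\Gamma$.

\begin{theorem}\label{all-temp-HO}
For all $k>0$, $\lambda\in\rho+C$, and $x\in\R^N$,
$$\frac1{|W|}\le\delta_k(\lambda)\le F_k(x,\lambda)\,e^{-\tilde S_k(x,\lambda)}\le1.$$
\end{theorem}

\begin{proof}
The monotonicity properties of $\Gamma^*$ give $\delta_k(\lambda)\ge\prod_\alpha\rho_\alpha/(\rho_\alpha+k_\alpha)$, which is $1/|W|$ by Lemma \ref{known-HO}(3). For the other inequalities we may assume by continuity that $\mu:=\lambda-\rho$ lies in $C^\circ$, that a positive integer multiple of $\mu$ is a weight, and that $\lambda$ is as in Lemma \ref{known-HO}(1).

By Lemma \ref{symmetrizer}, all matrices $\tilde M(e^\tau x,\lambda)$ are selfadjoint for the scalar product $\ip f{Ph}$, and $\tilde m$ is their largest eigenvalue. We normalize $P$ by $P\one=\one$. For $\beta=1$, \eqref{ray-HO} then gives $\ip{u(0)}{Pu(0)}\le|W|e^{2\tilde S}$. By the Cauchy-Schwarz inequality,
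$$|W|\,F_k(x,\lambda)=\ip\one{Pu(0)}\le|W|\,e^{\tilde S(x,\lambda)}.$$

For the lower bound, let $\beta\ge1$ be such that $\beta\mu$ is a weight, and put $v:=F_{\beta k}(.,\beta\lambda)^{1/\beta}$. By Lemma \ref{known-HO}(2), $\ln v$ is convex, $v(x)\le e^{\ip\mu x}$ on $C$, and $e^{-\ip\mu x}v(x)\to c_{\beta k}(\beta\lambda)^{1/\beta}$ for $x\rightsquigarrow\infty$. The eigenvalue equation for the multiplicity $\beta k$ implies that the operator $L$ for the multiplicity $k$ satisfies
$$Lv=\bigl(\|\lambda\|^2-\|\rho\|^2+(1-1/\beta)\Delta\ln v\bigr)\,v\ge(\|\lambda\|^2-\|\rho\|^2)\,v.$$
Since $\eta(u)\le1+u$ for $u\ge0$, we have $\tilde M(x,\lambda')_{\id,\id}\ge\ip x{\lambda'-\rho}-\gamma$ for $x,\lambda'\in C$. As in the proof of Theorem \ref{all-temp}, this yields \eqref{rough} for the functions $F_k(.,\lambda')$. Lemmas \ref{max-principle} and \ref{known-HO}(1) now show that
$$F_{\beta k}(x,\beta\lambda)^{1/\beta}\le\frac{c_{\beta k}(\beta\lambda)^{1/\beta}}{c_k(\lambda)}\,F_k(x,\lambda).$$
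Let $\beta\to\infty$ along the admissible values. The left hand side tends to $e^{\tilde S(x,\lambda)}$ by Theorem \ref{debye-HO}. By Stirling's formula, $c_{\beta k}(\beta\lambda)^{1/\beta}$ tends to the product \eqref{c-function} with $(u/e)^u$ in place of $\Gamma(u)$, that is, to $c_k(\lambda)/\delta_k(\lambda)$. This completes the proof.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(1)] As in Corollary \ref{two-temp}, we obtain for $\lambda\in\rho+C$ and $\beta>0$ that
$$|W|^{-1}F_k(x,\lambda)^\beta\le F_{\beta k}(x,\beta\lambda)\le|W|^\beta F_k(x,\lambda)^\beta.$$
For reduced $R$ and $k=1$, the function $F_1$ is given by Weyl's character formula. Thus this formula controls, uniformly in the degree and in $x\in\R^N$, all Heckman-Opdam polynomials with a constant positive multiplicity, and in particular the Jack polynomials at positive arguments.
\item[\rm(2)] The condition on $\lambda$ cannot be dropped. For $R=\{\pm\alpha\}$, $k=1$, $l=\ip\lambda{\alpha^\vee}$, and $u=\ip\alpha x/2>0$, we have $F_1=\sinh(lu)/(l\sinh u)$ and
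$$\frac d{du}\bigl(\ln F_1-\tilde S\bigr)=\sqrt{l^2+\frac{l^2}{\sinh^2(lu)}}-\sqrt{l^2+\frac1{\sinh^2u}}.$$
This is positive for $0<l<1$, so that the upper bound fails for these $l$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{AKM2}

\bibitem[Am]{Am} D.E. Amos, Computation of modified Bessel functions and their ratios. \textit{Math. Comp.} 28 (1974), 239--251.

\bibitem[AKM1]{AKM1} S. Andraus, M. Katori, S. Miyashita, Interacting particles on the line and Dunkl intertwining operator of type $A$: Application to the freezing regime. \textit{J. Phys. A} 45 (2012), 395201.

\bibitem[AKM2]{AKM2} S. Andraus, M. Katori, S. Miyashita, Two limiting regimes of interacting Bessel processes. \textit{J. Phys. A} 47 (2014), 235201.

\bibitem[AM]{AM} S. Andraus, S. Miyashita, Two-step asymptotics of scaled Dunkl processes. \textit{J. Math. Phys.} 56 (2015), 103302.

\bibitem[AV]{AV} S. Andraus, M. Voit, Limit theorems for multivariate Bessel processes in the freezing regime. \textit{Stoch. Proc. Appl.} 129 (2019), 4771--4790.

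\bibitem[AT]{AT} J.-P. Anker, B. Trojan, Optimal bounds for the Dunkl kernel in the dihedral case. \textit{J. Funct. Anal.} 288 (2025).

\bibitem[BR]{BR} C. Bonnaf\'e, R. Rouquier, Cherednik algebras and Calogero-Moser cells. Preprint, arXiv:1708.09764.

\bibitem[B]{B} H. Br\'ezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam, 1973.

\bibitem[C]{C} I. Cherednik, A unification of Knizhnik-Zamolodchikov and Dunkl operators via affine Hecke algebras. \textit{Invent. Math.} 106 (1991), 411--431.

\bibitem[DH]{DH} J. Dziuba\'nski, A. Hejna, Upper and lower bounds for the Dunkl heat kernel. \textit{Calc. Var. Partial Differential Equations} 62 (2023).

\bibitem[E]{E} P. Etingof, A uniform proof of the Macdonald-Mehta-Opdam identity for finite Coxeter groups. \textit{Math. Res. Lett.} 17 (2010), 275--282.

\bibitem[GS]{GS} P. Graczyk, P. Sawyer, Sharp estimates for $W$-invariant Dunkl and heat kernels in the $A_n$ case. \textit{Bull. Sci. Math.} 186 (2023).

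\bibitem[GZ]{GZ} A. Guionnet, O. Zeitouni, Large deviations asymptotics for spherical integrals. \textit{J. Funct. Anal.} 188 (2002), 461--515.

\bibitem[HeS]{HeS} G. Heckman, H. Schlichtkrull, Harmonic Analysis and Special Functions on Symmetric Spaces. Academic Press, 1994.

\bibitem[HM]{HM} J. Huang, C. McSwiggen, Asymptotics of generalized Bessel functions and weight multiplicities via large deviations of radial Dunkl processes. \textit{Probab. Theory Relat. Fields} 190 (2024).

\bibitem[K]{K} T. Kato, On the adiabatic theorem of quantum mechanics. \textit{J. Phys. Soc. Japan} 5 (1950), 435--439.

\bibitem[KVW]{KVW} M. Kornyik, M. Voit, J. Woerner, Some martingales associated with multivariate Bessel processes. \textit{Acta Math. Hungar.} 163 (2021), 194--212.

\bibitem[L]{L} L. Langen, Uniform bounds on the Dunkl kernel. Preprint 2026, arXiv:2607.02176.

\bibitem[MTV]{MTV} E. Mukhin, V. Tarasov, A. Varchenko, KZ characteristic variety as the zero set of classical Calogero-Moser Hamiltonians. \textit{SIGMA} 8 (2012), 072.

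\bibitem[Ol]{Ol} F.W.J. Olver, Asymptotics and Special Functions. Academic Press, New York, 1974.

\bibitem[O1]{O1} E.M. Opdam, Some applications of hypergeometric shift operators. \textit{Invent. Math.} 98 (1989), 1--18.

\bibitem[O2]{O2} E.M. Opdam, Dunkl operators, Bessel functions and the discriminant of a finite Coxeter group. \textit{Compositio Math.} 85 (1993), 333--373.

\bibitem[O3]{O3} E.M. Opdam, Harmonic analysis for certain representations of graded Hecke algebras. \textit{Acta Math.} 175 (1995), 75--121.

\bibitem[ReV]{ReV} N. Reshetikhin, A. Varchenko, Quasiclassical asymptotics of solutions to the KZ equations. In: Geometry, Topology, and Physics for Raoul Bott, International Press, 1995, 293--322.

\bibitem[RiV]{RiV} J. Richter, M. Voit, Some freezing limits for Bessel functions and Bessel processes with drift of type $B_N$. Preprint 2026, arXiv:2609.21071.

\bibitem[R1]{R1} M. R\"osler, Generalized Hermite polynomials and the heat equation for Dunkl operators. \textit{Comm. Math. Phys.} 192 (1998), 519--542.

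\bibitem[R2]{R2} M. R\"osler, Positivity of Dunkl's intertwining operator. \textit{Duke Math. J.} 98 (1999), 445--463.

\bibitem[RJ]{RJ} M. R\"osler, M. de Jeu, Asymptotic analysis for the Dunkl kernel. \textit{J. Approx. Theory} 119 (2002), 110--126.

\bibitem[RV]{RV} M. R\"osler, M. Voit, Markov processes related with Dunkl operators. \textit{Adv. Appl. Math.} 21 (1998), 575--643.

\bibitem[Sch]{Sch} B. Schapira, Contributions to the hypergeometric function theory of Heckman and Opdam: sharp estimates, Schwartz space, heat kernel. \textit{Geom. Funct. Anal.} 18 (2008), 222--250.

\bibitem[V]{V} M. Voit, On the differential equations of frozen Calogero-Moser-Sutherland particle models. Preprint, arXiv, December 2023.

\bibitem[VW1]{VW1} M. Voit, J.H.C. Woerner, Functional central limit theorems for multivariate Bessel processes in the freezing regime. \textit{Stoch. Anal. Appl.} 39 (2021), 136--156.

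\bibitem[VW2]{VW2} M. Voit, J.H.C. Woerner, The differential equations associated with Calogero-Moser-Sutherland particle models in the freezing regime. \textit{Hokkaido Math. J.} 51 (2022), 153--174.

\end{thebibliography}
\end{document}
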